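# The exact dead-beat horizon of uniformly recurrent switching rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a dead-beat stable linear switching system can take to reach the origin, as a function of its switching rule and its dimension $n$. We first show that for every closed shift-invariant rule on finitely many modes, dead-beat stability is equivalent to a zero constrained joint spectral radius, and the dead-beat time is bounded independently of the matrices. Second, for every minimal (uniformly recurrent) rule, we find the optimal bound over real matrices: it is one less than the length of the longest admissible privileged word of order $n+1$. It is at most linear in $n$ for periodic rules, and at least $(1+\sqrt2)^n$ for all other minimal rules. A closed formula for Sturmian rules shows that the base $1+\sqrt2$ is optimal.

## 1. Introduction

A discrete-time linear switching system is given by a tuple $A=(A_1,\dots,A_N)$ of real $n\times n$ matrices and the dynamics
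$$x_{t+1}=x_tA_{\sigma(t)}.$$
We take states to be row vectors, so that a word $w=w_1\cdots w_L$ acts through $A_w=A_{w_1}\cdots A_{w_L}$. The sequence $\sigma$ belongs to a *switching rule*, that is, a nonempty closed shift-invariant set $X\subseteq\{1,\dots,N\}^{\mathbb Z}$. A word is *admissible* if it occurs in a sequence of $X$. The constrained joint spectral radius [1] is
$$\hat\rho(X,A)=\lim_{t\to\infty}\max\{\|A_w\|^{1/t}: w\text{ admissible},\ |w|=t\}.$$

The system is *dead-beat stable* if all admissible products of some length $T$ vanish. The least such $T$ is its *dead-beat time*. This property expresses the finite-time convergence of left inverters, and is used to test flatness [2, 3]. The following bounds are known.

**Theorem 1.1** ([4, Section 2.3.1]; Philippe, Millérioux and Jungers [2, Theorem 3.1]). *Under arbitrary switching, $\hat\rho=0$ if and only if all products of length $n$ vanish. If the rule is generated by a strongly connected automaton with node set $V$, the same holds with admissible products of length $n|V|$.*

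The second bound involves the automaton, although many automata generate the same rule, and most rules are generated by none. We study the quantity that belongs to the rule itself.

**Definition 1.** The *dead-beat horizon* $H_X(n)$ is the supremum of the dead-beat times of all dead-beat stable systems of dimension $n\ge1$ with rule $X$.

A rule is *minimal* if each admissible word occurs in every sufficiently long admissible word. Periodic schedules are minimal, and so are schedules produced by two clocks with incommensurate periods. No automaton generates an aperiodic minimal rule, since a cycle would give a periodic sequence.

Beyond automata, the closest result that we know is due to Sadel and Xu [5]. They prove that an *analytic* matrix cocycle over a rotation, with top Lyapunov exponent $-\infty$, vanishes after $n$ steps. This bound fails when the rotation drives a switch.

**Example 1.** Let $X$ be generated by the Fibonacci word $1211212112112\cdots$, which codes an irrational rotation. Take the matrices of [2, Example 3],
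$$A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
We have $A_{212}=0$, and consecutive occurrences of $212$ are $5$ or $8$ steps apart. The admissible word $121121121$ has a nonzero product. The dead-beat time is therefore $10$. We will see that $H_X(n)=3,10,28,75,\dots$ for $n=1,2,3,4,\dots$

Our main result computes $H_X(n)$ for every minimal rule and every $n$. The answer uses *privileged words*, introduced by Kellendonk, Lenz and Savinien [6] in the noncommutative geometry of subshifts (see also [7]). To our knowledge, they have not been related to matrix products before.

Section 2 proves that the horizon is always finite, and establishes the exact formula for minimal rules. Section 3 derives the gap between periodic and aperiodic minimal rules, and treats the example of two clocks.

### Notations

A *window* $[s,t]$ of a word $z$, with $s<t$, has length $t-s+1$ and *interior* $z(s,t)=z_{s+1}\cdots z_{t-1}$. We put $z^\circ=z(1,|z|)$. A word *contains* $u$ if $u$ occurs in it at consecutive positions, and *avoids* $u$ otherwise. The empty word has product $I$. For a square matrix $M$, $\Delta_i(M)$ is the determinant left after deleting the first $i-1$ rows and columns. An empty determinant equals $1$.

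## 2. Bounding the dead-beat time without an automaton

A set of words is *unavoidable* if every sequence of $X$ contains one of them. Let $\Phi(m)$ be the least $T$ such that every admissible word of length $T$ contains a member of each unavoidable set of words of length $m$. It is finite by compactness, as there are finitely many such sets. Put $T_0=0$ and $T_{i+1}=\Phi(T_i+1)$.

Our first result uses rank stabilization, a standard device for matrix semigroups [8] that also appears in [5, Lemma 4.2].

**Theorem 2.1.** *For any rule $X$, a system of dimension $n$ has $\hat\rho(X,A)=0$ if and only if all admissible products of length $T_n$ vanish. In particular, $H_X(n)\le T_n<\infty$.*

*Proof.* Only the direct implication needs proof. Assume $\hat\rho=0$. We show by induction on $i\le n$ that admissible products of length $T_i$ have rank at most $n-i$. This is clear for $i=0$.

Suppose it holds for some $i<n$. Put $r=n-i$, and let $F$ be the set of words of length $T_i+1$ whose product has rank less than $r$. It suffices to show that $F$ is unavoidable.

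Suppose that $\omega\in X$ avoids $F$. Let $V_t$ be the row space of the product of the $T_i$ letters preceding time $t$, so that $\dim V_t\le r$. The space $V_tA_{\omega_t}$ lies in $V_{t+1}$ and has dimension at least $r$. Hence $A_{\omega_t}$ maps $V_t\neq\{0\}$ bijectively onto $V_{t+1}$. There are finitely many pairs $(V_t,\omega_t)$, so some $c>0$ satisfies $\|xA_{\omega_t}\|\ge c\|x\|$ for all $t$ and all $x\in V_t$. Then $\hat\rho\ge c$, a contradiction. ∎

From now on, $X$ is minimal.

**Definition 2** ([6]). A *return* to a nonempty word $u$ is an admissible word in which $u$ occurs exactly twice, as a prefix and as a suffix. The returns to the empty word are the admissible letters. The empty word is *privileged of order $0$*, and a return to a privileged word of order $k$ is *privileged of order $k+1$*.

By minimality, each admissible word has finitely many returns, and at least one. Let $P_X(k)$ be the maximal length of a privileged word of order $k$.

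**Theorem 2.2.** *For every minimal rule $X$ and every $n\ge1$,*
$$H_X(n)=P_X(n+1)-1.$$

For instance, if two modes alternate, then $P_X(k)=2k-1$ and $H_X(n)=2n$.

### 2.1. The proof of Theorem 2.2

We use two elementary facts about a nonempty admissible word $u$.

**(F1)** In a sequence of $X$, an occurrence of a word that avoids $u$ lies in the interior of a return to $u$. To see this, take the last occurrence of $u$ that starts strictly before it, and the next one.

**(F2)** Let $z$ be admissible, and begin and end with $u$. Consecutive occurrences of $u$ delimit overlapping returns, which we call the *blocks* of $z$, and
$$|z|=|u|+\sum_{\text{blocks }y}(|y|-|u|).$$
Distinct blocks overlap in at most $|u|$ letters. A window of $z$ longer than $u$, whose interior avoids $u$, therefore lies in exactly one block.

We begin with the upper bound.

**Lemma 2.3.** *A system of dimension $n$ is dead-beat stable if and only if $A_p=0$ for some privileged word $p$ of order $n$. Its dead-beat time is then at most $P_X(n+1)-1$.*

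*Proof.* By (F1), every admissible word of length $P_X(n+1)-1$ contains every privileged word of order $n$. This gives sufficiency and the bound.

Conversely, let $v$ be a shortest admissible word with $A_v=0$. Extend it to the right within $X$, and let $p_0,p_1,\dots$ be the privileged prefixes of the extension, of orders $0,1,\dots$ If $v$ is a prefix of $p_n$, we are done.

Otherwise, for $i<n$, write $v=p_{i+1}z$. Since $p_i$ is a suffix of $p_{i+1}$, the row space of $A_{p_{i+1}}$ lies in that of $A_{p_i}$. Equality would give $A_{p_iz}=0$, against the choice of $v$. The rank thus drops $n$ times, and $A_{p_n}=0$. ∎

For the lower bound, fix a privileged word $u_{n+1}$ of order $n+1$ and of *maximal length*. Let $u_0,u_1,\dots,u_{n+1}$ be its defining chain of returns, and let $a$ be the letter $u_1$. We will construct matrices whose rank drops by one at each of $u_1,\dots,u_n$, and nowhere else.

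We add one dimension at a time. The difficulty is to annihilate one return without annihilating another of the same length. We first record what maximality gives.

**Lemma 2.4.**

1. *For $1\le j\le n$, the word $u_{j+1}$ contains every privileged word of order $j$. In particular, all returns to $u_{j-1}$ are shorter than $u_{j+1}$.*
2. *For $2\le j\le n$, at most one return to $u_{j-1}$ other than $u_j$ is longer than $|u_{j+1}|/2$.*

*Proof.* (1) Place $u_{n+1}$ at position $0$ of a sequence of $X$. Suppose that its prefix $u_{j+1}$ avoids a privileged word of order $j$. By (F1), this prefix is covered by a privileged word $p_{j+1}$ of order $j+1$ that starts at a negative position. Let $p_{j+2},p_{j+3},\dots$ be the successive returns starting at that position.

If $p_k$ covers $u_k$, then $p_{k+1}$ contains an occurrence of $u_k$ starting at a positive position, and so covers $u_{k+1}$. Thus $p_{n+1}$ covers $u_{n+1}$ and is longer, a contradiction. The last assertion follows because $u_{j+1}$ is not itself a return to $u_{j-1}$.

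(2) Suppose that $y\ne y'$ are two such returns. If $u_{i-1}$ has only one return, then so has $u_i$. Hence each of $u_0,\dots,u_{j-1}$ has at least two.

Put $d_i=|u_i|-|u_{i-1}|$. Two occurrences of $u_i$ start at least $d_i$ apart, since otherwise $u_i$ would contain a third occurrence of $u_{i-1}$. In particular, $d_{i+1}\ge d_i$.

For $2\le i<j$, decompose $u_{i+1}$ into returns to $u_{i-1}$. The first and last blocks are $u_i$, and by (1) there is another block. By (F2), $d_{i+1}\ge d_i+d_{i-1}$. Summing over $i$ gives $d_j\ge|u_{j-2}|$, so
$$|u_{j-1}|=|u_{j-2}|+d_{j-1}\le2d_j.$$
Finally, the blocks of $u_{j+1}$ include $y$, $y'$ and two copies of $u_j$. This yields the contradiction
$$|u_{j+1}|\ge 2d_j+|y|+|y'|-|u_{j-1}|\ge|y|+|y'|>|u_{j+1}|.\qquad∎$$

**Definition 3.** Let $1\le j\le n$. A *$j$-model* is a tuple $A$ of real $j\times j$ matrices such that:

- **(M1)** $\Delta_i(A_{u_i})=0$ for $1\le i\le j$, and these $j$ polynomial functions of the tuple have independent differentials at $A$;
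- **(M2)** $\Delta_{i+1}(A_{u_i})\ne0$ for $1\le i\le j$;
- **(M3)** $\Delta_i(A_y)\ne0$ for $1\le i\le j$ and every return $y\neq u_i$ to $u_{i-1}$.

**Lemma 2.5.** *In a $j$-model, every admissible word $z$ satisfies*
$$\operatorname{rank}A_z=j-\max\{i\le j: z\text{ contains }u_i\}.$$
*In particular, $A_{u_j}=0$, and $A_{z^\circ}$ has rank one for every return $z$ to $u_j$.*

*Proof.* Suppose that $A_{u_{i-1}}$ has rank $j-i+1$ and $\Delta_i(A_{u_{i-1}})\ne0$, as is true for $i=1$. Its first $i-1$ rows are then combinations of the other rows, and likewise for columns. A return $y$ to $u_{i-1}$ begins and ends with $u_{i-1}$, so $A_y$ inherits both properties. Deleting these rows and columns therefore preserves the rank of $A_y$.

By (M1)–(M3), this rank is $j-i$ for $y=u_i$, and $j-i+1$ for the other returns. Induction on $i$ settles all these words, and gives the inequality $\le$ for every $z$.

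We prove $\ge$ by induction on $|z|$. Let $i$ be the maximum in the statement. The case $i=j$ is trivial, and if $i=0$ all factors of $A_z$ are invertible. We may also assume that $z$ is neither $u_i$ nor a return to $u_i$. Write $z=\sigma y\sigma'$ with letters $\sigma,\sigma'$. The Frobenius inequality gives
$$\operatorname{rank}A_z\ge\operatorname{rank}A_{\sigma y}+\operatorname{rank}A_{y\sigma'}-\operatorname{rank}A_y .$$
If $y$ contains $u_i$, the three ranks on the right equal $j-i$. Otherwise $u_i$ occurs once in $z$, at an end, say as a proper prefix. Then $y$ and $y\sigma'$ contain $u_{i-1}$ and avoid $u_i$. The right side is again $j-i$. ∎

To distinguish returns of equal length, introduce a variable row vector $b_\sigma$ and a variable column vector $c_\sigma$ for each mode. For any tuple $A$ and any $k\ge2$, define the bilinear form in $(b,c)$
$$G_k(z;A)=\sum_{t-s+1=k}b_{z_s}A_{z(s,t)}c_{z_t},$$
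where the sum is over the windows of $z$ of length $k$. We say that $A$ *separates* two words $w,w'$ of length $L$ if $G_k(w;A)\ne G_k(w';A)$ for some $k>L/2$.

**Lemma 2.6.** *Let $A$ be a $j$-model, and let $w\ne w'$ be returns to $u_j$ of the same length $L$. Then $L>2|u_j|$. If every return to $u_{j-1}$ longer than $L/2$ occurs equally often in $w$ and $w'$, then $A$ separates $w$ and $w'$.*

*Proof.* The inequality holds because both words begin and end with $u_j$.

Choose a row $\beta$ and a column $\gamma$ with $\beta A_{w^\circ}\gamma=1$. Put $\zeta_s=A_{w(s,L)}\gamma$ for $0\le s<L$, and $\xi_t=\beta A_{w(1,t)}$ for $1<t\le L+1$. By Lemma 2.5,
$$\zeta_{s-1}=A_{w_s}\zeta_s,\quad \zeta_0=0\ne\zeta_1,\qquad \xi_{t+1}=\xi_tA_{w_t},\quad \xi_{L+1}=0\ne\xi_L. \tag{1}$$
Define $\zeta'_s$ and $\xi'_t$ in the same way from $w'$.

*Claim 1: For $k>L/2$, the remainder*
$$G_k(w;A)-\sum_{t-s+1=k}(b_{w_s}\zeta_s)(\xi_tc_{w_t})$$
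*equals the corresponding remainder for $w'$.*

We use the identity $D\tilde\gamma\tilde\beta D=D$, valid whenever $D$ has rank one and $\tilde\beta D\tilde\gamma=1$. Consider a window $[s,t]$ of length $k$, and put $C=A_{w(s,t)}$. If its interior contains $u_{j-1}$, then $C$ has rank one. The identity gives $\zeta_s\xi_t=C$, so the window contributes nothing.

Otherwise $j\ge2$, and by (F2) the window lies in a unique block $y$ among the returns to $u_{j-1}$ that make up $w$. Since $|y|>L/2>|u_j|$, this block is neither the first nor the last, so it lies in $w^\circ$.

Factor $A_y=UCV$ according to the position of the window. The matrices $UC$, $CV$ and $A_y$ all have rank one, because their words contain $u_{j-1}$ and avoid $u_j$. Hence $CV=U'A_y$ and $UC=A_yV'$, where $U'$ and $V'$ can be chosen to depend only on $y$ and the position of the window in $y$. Moreover, $\zeta_s=CV\tilde\gamma$ and $\xi_t=\tilde\beta UC$ with $\tilde\beta A_y\tilde\gamma=1$. Thus
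$$\zeta_s\xi_t=U'A_y\tilde\gamma\tilde\beta A_yV'=U'A_yV'.$$
Conversely, the interior of any window in a block avoids $u_{j-1}$. The remainder is therefore a sum over the blocks longer than $L/2$, each term depending only on the word in that block. The hypothesis proves Claim 1.

Now suppose that $A$ does not separate $w$ and $w'$. Put $e=\lceil L/2\rceil$ and
$$Z(b)=\sum_{s=1}^{e}\delta^{s-1}b_{w_s}\zeta_s,\qquad Y(c)=\sum_{t=L-e+1}^{L}\delta^{L-t}\xi_tc_{w_t},$$
with $Z'$ and $Y'$ defined likewise. Claim 1 gives
$$Z(b)Y(c)\equiv Z'(b)Y'(c)\pmod{\delta^e}.$$
Fix $c$ so that $Y(c)$ and $Y'(c)$ have nonzero constant terms. Write $Y'(c)/Y(c)=\sum_m\kappa_m\delta^m$, where $\kappa_0\ne0$. Comparing the coefficients of $\delta^{s-1}b_\sigma$ gives
$$\sum_{0\le m<s,\ w'_{s-m}=\sigma}\kappa_m\zeta'_{s-m}=0\qquad(1\le s\le e,\ \sigma\ne w_s). \tag{2}$$

*Claim 2: If $m<s\le e$ and $\kappa_m\ne0$, then $w'_{s-m}=w_s$.*

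Take a counterexample with $s$ least, and put $\sigma=w'_{s-m}\ne w_s$. Let $I$ be the nonempty set of indices in (2) with nonzero coefficient, and let $m_0=\min I$. By the choice of $s$,
$$w'_1\cdots w'_{s-m}=w_{m+1}\cdots w_{s-1}\sigma\qquad\text{for all }m\in I.$$
Multiply (2) on the left by $A_v$, where $v=w'_2\cdots w'_{s-m_0}$. By (1), the term $m_0$ becomes $\kappa_{m_0}\zeta'_1\ne0$. For $m>m_0$ in $I$, the word $v$ ends with $w'_1\cdots w'_{s-m}$, whose product sends $\zeta'_{s-m}$ to $\zeta'_0=0$. This contradicts (2) and proves Claim 2.

Taking $m=0$, we see that $w$ and $w'$ have the same first $e$ letters. The mirror argument, which fixes $b$ and uses the vectors $\xi_t$, shows that they have the same last $e$ letters. Thus $w=w'$, a contradiction. ∎

Call a $j$-model *separating* if it separates $u_{j+1}$ from every other return to $u_j$ of the same length.

**Lemma 2.7.** *Let $A$ be a separating $j$-model, with $j<n$. For all small $\delta>0$ there are $(j+1)$-models $M(\delta)$ such that, for every word $z$, the leading $j\times j$ block of $M(\delta)_z$ tends to $A_z$ as $\delta\to0$.*

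*Proof.* Put $w=u_{j+1}$ and $L=|w|$. Choose real $(b,c)$ outside the zero sets of finitely many nonzero polynomials, so that:

- $\theta_z:=b_aA_{z^\circ}c_a\ne0$ for every return $z$ to $u_j$;
- for every such return $z\neq w$ of length $L$, the numbers $G_k(z;A)$ and $G_k(w;A)$ differ for some $k>L/2$.

For a tuple $B$ near $A$ and a scalar $\eta$, set
$$M_\sigma=\begin{pmatrix}B_\sigma&c_\sigma\\ \eta\delta^Lb_\sigma&\delta\end{pmatrix}.$$
Expanding in powers of $\eta\delta^L$ gives, for a word $z$ of length $m$,
$$M_z=\begin{pmatrix}B_z+O(\delta^L)&O(1)\\ O(\delta^L)&\ \delta^m+\eta\delta^L\sum_{k=2}^m\delta^{m-k}G_k(z;B)+O(\delta^{2L})\end{pmatrix}. \tag{3}$$
The error terms are polynomials in $(B,\eta,\delta)$, divisible by the indicated powers of $\delta$. Dividing the last row by $\delta^m$ yields
$$\delta^{-m}\Delta_i(M_z)=\Delta_i(B_z)+O(\delta^{L-m})\qquad(m<L,\ 1\le i\le j+1). \tag{4}$$

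The functions $E_i=\delta^{-|u_i|}\Delta_i(M_{u_i})$, for $1\le i\le j+1$, are therefore polynomials. At $\delta=0$ they reduce to
$$E_i=\Delta_i(B_{u_i})\quad(i\le j),\qquad E_{j+1}=1+\eta\,b_aB_{w^\circ}c_a .$$
These vanish at $B=A$ and $\eta=\eta_0:=-1/\theta_w$.

By (M1), we can restrict $B$ to a $j$-dimensional affine space through $A$ on which $B\mapsto(\Delta_i(B_{u_i}))_{i\le j}$ is a local diffeomorphism. The Jacobian of $(E_1,\dots,E_{j+1})$ in $(B,\eta)$ is then block triangular and invertible at $(A,\eta_0,0)$. The implicit function theorem gives a real analytic solution $(B(\delta),\eta(\delta))$ of $E_1=\dots=E_{j+1}=0$. By (4), $\Delta_i(B(\delta)_{u_i})=O(\delta^{L-|u_j|})$ for all $i\le j$. Hence
$$B(\delta)=A+O(\delta^{L-|u_j|}). \tag{5}$$

Let $M(\delta)$ be the resulting tuple. The required convergence follows from (3). For small $\delta>0$, condition (M1) holds, since the Jacobian stays invertible. Conditions (M2) and (M3) for $i\le j$ follow from (4), because the finitely many words involved are shorter than $L$ by Lemma 2.4(1). Condition (M2) for $i=j+1$ is trivial.

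It remains to show that the last diagonal entry of $M(\delta)_z$ is nonzero for every return $z\ne w$ to $u_j$.

- If $|z|<L$, it equals $\delta^{|z|}(1+o(1))$.
- If $|z|>L$, it equals $\delta^L(\eta_0\theta_z+o(1))$.
- If $|z|=L$, subtract the corresponding entry of $M(\delta)_w$, which is zero. By (3) and (5), the result is
$$\eta(\delta)\,\delta^L\Big(\sum_{k=2}^L\delta^{L-k}\big(G_k(z;A)-G_k(w;A)\big)+O(\delta^{L-|u_j|})\Big).$$
Some coefficient with $k>L/2>|u_j|$ is nonzero, so the sum dominates the error.

In each case, the entry is nonzero for small $\delta>0$. ∎

*Proof of Theorem 2.2.* We construct separating $j$-models for $j=1,\dots,n$.

For $j=1$, take $A_a=0$ and $A_\sigma=1$ for $\sigma\ne a$. This is a $1$-model. It is separating by Lemma 2.6, because the returns to $u_0$ have length $1<L/2$.

Let $2\le j\le n$, and let $A^-$ be a separating $(j-1)$-model. Lemma 2.7 gives $j$-models $M(\delta)$. Let $w=u_{j+1}$, and let $w'\ne w$ be one of the finitely many returns to $u_j$ of length $L=|w|$.

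If $A^-$ separates $w$ and $w'$, then so does $M(\delta)$ for small $\delta$. Indeed, give all $b_\sigma$ and $c_\sigma$ a zero last coordinate, and use the convergence in Lemma 2.7.

Suppose that $A^-$ does not separate them, and let $y$ be a return to $u_{j-1}$ longer than $L/2$. Since $|u_j|<L/2$, Lemma 2.4(2) shows that $y$ is the only such return. A window of length $|y|$ in $w$ or $w'$ whose interior has a nonzero $A^-$-product lies in a return to $u_{j-1}$, by (F2). The window must therefore be an occurrence of $y$. Consequently, for $z\in\{w,w'\}$,
$$G_{|y|}(z;A^-)=(\text{number of occurrences of }y\text{ in }z)\cdot b_aA^-_{y^\circ}c_a .$$
As $A^-_{y^\circ}\ne0$, the two numbers of occurrences agree. Lemma 2.6 now shows that $M(\delta)$ separates $w$ and $w'$. This completes the induction.

An $n$-model has $A_{u_n}=0$, so it is dead-beat stable. By Lemma 2.5, the admissible word $u_{n+1}^\circ$, of length $P_X(n+1)-2$, has a nonzero product. The bound of Lemma 2.3 is thus attained. ∎

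### 2.2. Decidability of dead-beat stability

**Proposition 2.8.** *Let $X$ be a minimal rule for which admissibility of words is decidable. Given rational matrices, one can decide whether $\hat\rho(X,A)=0$. The function $H_X$ is computable.*

*Proof.* To list the returns to $u$, extend $u$ in all admissible ways until it reappears. This search is finite by minimality. We can thus list the privileged words of any order, and apply Theorem 2.1, Lemma 2.3 and Theorem 2.2. ∎

## 3. A sharp gap in the growth of the horizon

We use the standard coding by return words [9]. For an admissible word $u$, replace each sequence of $X$ by its succession of returns to $u$. This gives a minimal rule $X_u$ whose letters are these returns, and which is aperiodic if $X$ is.

If $u$ is privileged of order $k$, then privileged words of order $m$ in $X_u$ code privileged words of order $k+m$ in $X$. The word coded by $y_1\cdots y_r$ has length $|u|+\sum_i\ell(y_i)$, where $\ell(y)=|y|-|u|$.

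Let $\mu$ be an invariant probability measure on $X$, and write $\mu(u)$ for the probability that $u$ starts at time $0$. Conditioning on this event gives an invariant measure $\nu$ on $X_u$. Kac's formula states that $\sum_y\nu(y)\ell(y)=1/\mu(u)$. For ergodic $\mu$, Abramov's formula states that the entropies satisfy $h(\nu)=h(\mu)/\mu(u)$. See [10] for both.

### 3.1. General results

**Theorem 3.1.** *Let $X$ be a minimal rule.*

1. *If $X$ has period $p$, then $H_X(n)\le np$.*
2. *If $X$ is aperiodic, then $H_X(n)\ge(1+\sqrt2)^n$ for all $n\ge1$.*
3. *If $X$ has positive topological entropy, then $H_X(n)$ is at least a tower of exponentials of height $n-O(1)$, where the constant depends on $X$.*

*Proof.* (1) This is Theorem 1.1 for a cycle.

(2) Fix an invariant probability measure $\mu$. Put $\tau=\sqrt2-1$, so that $\tau^2=1-2\tau>1/6$. Call $k$ *good* if some privileged word $u$ of order $k$ has $\mu(u)\le\tau^k$. The integer $0$ is good.

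If $k\ge1$ is good, then every admissible word of length $H_X(k)=P_X(k+1)-1$ contains $u$. Hence $H_X(k)\ge1/\mu(u)\ge\tau^{-k}$. It therefore suffices to prove the following.

*Claim: If $k$ is good and $k+1$ is not, then $k+2$ is good and $H_X(k+1)\ge\tau^{-k-1}$.*

Let $u$ witness that $k$ is good. Every letter of $X_u$ has measure greater than $\tau>1/3$. By aperiodicity there are exactly two letters, and we name them so that
$$\tau<\nu(x)\le\tfrac12\le\nu(y)<1-\tau.$$
To show that $k+2$ is good, we find a return to $x$ or to $y$ of $\nu$-measure at most $\tau^2$.

If $xx$ is not admissible, aperiodicity gives an admissible word $xy^mx$ with $m\ge2$. Its measure is at most $\nu(yy)=1-2\nu(x)<\tau^2$.

If $xx$ is admissible, put $\pi=\nu(xy)=\nu(yx)$. Then $\nu(xx)\le\frac12-\pi$. Each of the families $\{xy^mx\}_{m\ge1}$ and $\{yx^my\}_{m\ge1}$ has total measure $\pi$. By aperiodicity, one of them has two admissible members, and hence one of measure at most $\pi/2$. We conclude by noting that $\min(\frac12-\pi,\frac\pi2)\le\frac16<\tau^2$.

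In both cases, some word $xy^mx$ or $yx^my$ with $m\ge2$ is admissible. By Theorem 2.2 and Kac's formula,
$$H_X(k+1)\ge2(\ell(x)+\ell(y))-1\ge\frac{2\tau^{-k}}{1-\tau}-1=\tau^{-k-1}+\tau^{-k}-1\ge\tau^{-k-1}.$$

(3) By the variational principle, there is an ergodic measure $\mu$ with entropy $h>0$. By Abramov's formula, an admissible word $u$ has at least $e^{h/\mu(u)}$ returns. One of them has measure at most $\mu(u)e^{-h/\mu(u)}$.

Choosing such a return repeatedly gives privileged words $p_k$ of order $k$ for which $s_k=h/\mu(p_k)$ satisfies $s_{k+1}\ge s_ke^{s_k}$. Thus $s_k\to\infty$, and eventually $s_{k+1}\ge e^{s_k}$. As in (2), $H_X(k)\ge s_k/h$. ∎

### 3.2. Example: switching driven by two clocks

Suppose that a plant is sampled at integer times, while a second clock ticks with irrational period $1/\alpha>2$. Mode $2$ is used in the sampling intervals that contain a tick, and mode $1$ in the others:
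$$\sigma(t)=1+\lfloor(t+1)\alpha\rfloor-\lfloor t\alpha\rfloor.$$
The orbit closure of this sequence is the *Sturmian* rule $X_\alpha$, which is minimal and aperiodic [11, Chapter 2].

Expand $\alpha_0=\alpha$ as a nearest-integer continued fraction:
$$1/\alpha_{i-1}=g_i+\epsilon_i\alpha_i,\qquad g_i\in\mathbb N,\quad\epsilon_i=\pm1,\quad0<\alpha_i<\tfrac12.$$
Starting from $q_0=r_0=1$, define
$$q_i=r_{i-1}+(g_i-1)q_{i-1},\qquad r_i=q_i+\epsilon_iq_{i-1}.$$

**Proposition 3.2.** *For every irrational $\alpha\in(0,\frac12)$ and every $n\ge1$,*
$$H_{X_\alpha}(n)=r_1+\dots+r_{n-1}+\max(q_n,r_n).$$

*Proof.* The rarer letter occurs at the times $\lceil m/\alpha\rceil-1$, for $m\in\mathbb Z$. The gaps between these times are $g_1$ and $g_1+\epsilon_1$. They form a Sturmian sequence in which the second gap has frequency $\alpha_1$.

Thus, after choosing the rarer return $i$ times, the coded rule is $X_{\alpha_i}$. By induction, its rarer letter has $\ell=r_i$ and its other letter has $\ell=q_i$.

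Let $u_0,\dots,u_{n+1}$ be the chain of a longest privileged word of order $n+1$. We show that each $u_i$, for $1\le i\le n$, is the rarer return to $u_{i-1}$. Otherwise, take the first $i$ where this fails, and code by returns to $u_{i-1}$. Call the rarer letter $x$ and the other $y=u_i$. Since $xx$ is not admissible, the returns to $y$ are $yy$ and $yxy$. Lemma 2.4(1) forces $u_{i+1}=yxy$.

If $i=n$, this word is shorter than the longer return $xy^mx$ to $x$, for which $m\ge2$. This contradicts maximality.

If $i<n$, then $u_{i+2}$ has exactly two letters $x$, since every $x$ is the centre of an occurrence of $yxy$. It cannot contain both returns to $x$, which contradicts Lemma 2.4(1).

The last step of the chain takes the longer return. Therefore
$$P_{X_\alpha}(n+1)=r_0+\dots+r_{n-1}+\max(q_n,r_n),$$
and Theorem 2.2 applies. ∎

**Example 2.** The Fibonacci rule of Example 1 has $\alpha=(3-\sqrt5)/2$, with $g_i=3$ and $\epsilon_i=-1$. In terms of the Fibonacci numbers, $q_i=F_{2i+2}$ and $r_i=F_{2i+1}$. Hence
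$$H_{X_\alpha}(n)=F_{2n}+F_{2n+2}-1.$$

For $\alpha=\sqrt2-1$ we have $g_i=2$ and $\epsilon_i=1$. The $q_i$ are the Pell numbers $1,2,5,12,29,\dots$, and $r_i=q_{i+1}-q_i$. Hence
$$H_{X_\alpha}(n)=q_{n+1}-2<(1+\sqrt2)^{n+1}.$$
The base in Theorem 3.1(2) is therefore optimal.

Finally, $H_{X_\alpha}(n)\ge q_n\ge g_n$, and any sequence of integers $g_i\ge2$ occurs with all $\epsilon_i=1$. Although the horizon is always finite, it can exceed any prescribed function of $n$, already for Sturmian rules on two modes.

## 4. Conclusion

The equivalence between a zero constrained joint spectral radius and dead-beat stability holds for every switching rule, as does the existence of a uniform bound on the dead-beat time. What an automaton guarantees is that this bound is linear in the dimension. For minimal rules we determined the bound exactly, and showed that aperiodicity forces it to be at least $(1+\sqrt2)^n$.

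Two questions remain. Our extremal matrices are real and come from the implicit function theorem, and we do not know whether rational matrices always attain the same horizon. We also have no exact formula for general non-minimal rules, including those generated by automata, where privileged words of a fixed order can be arbitrarily long.

## 5. Bibliography

[1] X. Dai. A Gel'fand-type spectral radius formula and stability of linear constrained switching systems. *Linear Algebra and its Applications* 436, 2012. arXiv:1107.0124.

[2] M. Philippe, G. Millérioux and R. M. Jungers. Deciding the boundedness and dead-beat stability of constrained switching systems. arXiv:1512.04887.

[3] G. Millérioux and R. M. Jungers. Characterization of flat outputs of switched linear discrete-time systems: algebraic condition and algorithm. *Systems & Control Letters* 154, 104970, 2021.

[4] R. M. Jungers. *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

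[5] C. Sadel and D. Xu. Singular analytic linear cocycles with negative infinite Lyapunov exponents. arXiv:1601.06118.

[6] J. Kellendonk, D. Lenz and J. Savinien. A characterization of subshifts with bounded powers. arXiv:1111.1609.

[7] J. Peltomäki. *Privileged Words and Sturmian Words*. TUCS Dissertations 214, University of Turku, 2016.

[8] J. Okniński. *Semigroups of Matrices*. World Scientific, 1998.

[9] F. Durand. A characterization of substitutive sequences using return words. *Discrete Mathematics* 179, 1998.

[10] K. Petersen. *Ergodic Theory*. Cambridge University Press, 1983.

[11] M. Lothaire. *Algebraic Combinatorics on Words*. Cambridge University Press, 2002.
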